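\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\floatname{algorithm}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Randomized Communication Complexity of Hyperplane Voting Rules in Large Electorates,\\ to Within One Bit per Voter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The communication complexity of voting rules has mostly been determined one rule at a time.
We characterize it for all hyperplane rules (generalized scoring rules), for public-coin protocols with bounded error and large electorates.
Fix the number $m$ of candidates, and define the \emph{rate} of a rule as the limit superior, as the electorate grows, of the optimal expected number of bits per voter in the worst case.
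We prove that the rate lies between the value of a query game, in which the number of voters does not appear, and this value plus one.
Up to this one bit, it is optimal to poll a small sample and then question all voters alike, using only the totals of their answers.
The lower bound also applies to deterministic protocols.
We deduce that the deterministic rate of Instant-Runoff Voting is exactly $2$ for three candidates and $11/4$ for four.
We also show that the randomized rate is $\Theta(m)$ for Coombs' rule without early stopping, and $\Theta(m\log m)$ for Schulze, Split Cycle, ranked pairs and the Smith set.
\end{abstract}

\section{Introduction}

A voting rule specifies who should win, but not how much the voters must say before the winner is known.
This amount, the \emph{communication complexity} of the rule, varies widely.
With $n$ voters and $m$ candidates, it is $\Theta(n\log m)$ bits for plurality and $\Theta(nm\log m)$ bits for Borda~\cite{CS05}.
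Such results are usually obtained by devising a protocol and a fooling set for the rule at hand, with no guarantee that the two bounds will meet.

For Instant-Runoff Voting (IRV), they met only recently, when de Panafieu, Durand and Lang~\cite{PDL26} established the complexity $\Theta(n(\log m)^2)$.
Their proof has a suggestive feature.
The asymptotically optimal protocol, \emph{Progressive Preference Revelation} (PPR), treats all voters alike and decides what to ask next from the current totals.
The fooling set counts what this protocol reveals in a perfectly tied election.
Yet a general protocol has many more options: it can put different questions to different voters, interleave them, and react to each individual answer.
Is it a peculiarity of IRV that these options do not help?

We show that it is not.
Our result covers all \emph{hyperplane rules}, whose outcome is determined by finitely many linear comparisons between numbers of ballots.
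To each such rule we associate a \emph{revelation game}.
A player knows the approximate frequencies of the rankings and has to resolve the ties that they leave open.
She may split a class of rankings in two and learn the exact totals of both parts, at a price equal to the frequency of the class.

Our main result (Theorem~\ref{thm:main}) is that, for fixed $m$ and in the limit superior as $n\to\infty$, \emph{the randomized communication complexity per voter equals the value of this game, to within one bit}.
The additive error is the same for all rules and all $m$.
The protocols use public coins, may err with a fixed probability, and are charged their expected cost on the worst profile.
The substance of the theorem is the lower bound, which turns an arbitrary protocol into a strategy with no asymptotic loss in cost.
It holds in particular for deterministic protocols.

Since nothing is lost, the theorem can yield exact constants.
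De Panafieu \emph{et al.}\ ask for the exact complexity of IRV with few candidates.
In large electorates, we find that deterministic protocols need exactly $2$ bits per voter for $m=3$ and $11/4$ for $m=4$.
Both values exceed the bound given by their fooling set.
In the same regime, we find that randomized protocols need $\Theta(m)$ bits per voter for Coombs' rule without early stopping.
We also convert query lower bounds for majority graphs into communication lower bounds, which gives $\Theta(m\log m)$ bits per voter for several Condorcet rules.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:framework} defines the model and the game.
The characterization is proved in Section~\ref{sec:main} and applied in Section~\ref{sec:applications}.
Section~\ref{sec:discussion} discusses its limits.

\section{Background and Related Work}\label{sec:related}

\subsection{Hyperplane Rules}

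Xia and Conitzer~\cite{XC08} introduced generalized scoring rules, and Mossel, Procaccia and R\'acz~\cite{MPR13} described them geometrically as hyperplane rules.
With ties broken by a fixed order, they include the scoring rules with rational weights, IRV, Coombs, Bucklin, Copeland, Kemeny, Schulze and ranked pairs.

\subsection{Communication Complexity of Voting Rules}

Conitzer and Sandholm~\cite{CS05} proved deterministic and nondeterministic bounds for many common rules, including $\Theta(nm\log m)$ for ranked pairs.
They also introduced the protocol that is called PPR in~\cite{PDL26}.
The lower bounds in both papers use fooling sets, which do not in general give comparable bounds for protocols that may err.
Segal~\cite{Seg07} characterized the information needed to \emph{verify} the outcome for a large class of monotonic social choice rules, whereas we study the cost of finding it.

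Other work concerns approximate winners~\cite{SA12}, distortion~\cite{MPSW19,CCW26} and competitive elicitation~\cite{SY26}.
Halpern, Hossain and Tucker-Foltz~\cite{HHT24} study queries that return population totals on small sets of candidates, and Dey~\cite{Dey17} counts queries to the arcs of a majority tournament.
In these two models, access through aggregate queries is an assumption.
For our game, it is a consequence of optimality.

\subsection{Simulation Theorems and Symmetric Functions}

Converting a protocol into a query algorithm is known as \emph{lifting}~\cite{RM99,GPW17}.
We borrow from G\"o\"os, Pitassi and Watson~\cite{GPW17} the plan of sampling a transcript and making a query only when the transcript starts to depend on its answer.
Their theorem concerns two parties and functions composed with a gadget.
Here there is no gadget, and its role is played by the anonymity of a large electorate.

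Related ideas include symmetrization~\cite{PVZ12} and the reduction of streaming algorithms and many-player one-way protocols to linear sketches~\cite{LNW14,HLY19}.
Symmetric functions have also been studied in broadcast networks, mainly with binary inputs or with many instances coded together~\cite{KK11,MIG12}.
We know of no earlier result that determines the cost of a single election, up to an additive constant per voter, for a comparably broad class of rules.

\section{Framework}\label{sec:framework}

\subsection{Rankings, Histograms and Rules}

Let $X$ be the set of rankings of the candidates $\{0,\ldots,m-1\}$, and let $N=m!$.
The \emph{histogram} $h\in\mathbb{N}^X$ of a profile counts the voters with each ranking.
For $z\in\mathbb{R}^X$ and $S\subseteq X$, we write $z(S)=\sum_{x\in S}z_x$.
The unit vector of $x$ is $\mathbf{e}_x$.
Logarithms are in base $2$, and $H$ denotes entropy.

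A \emph{hyperplane rule} $f$ maps histograms to outcomes in such a way that $f(h)$ depends only on the signs, in $\{-,0,+\}$, of finitely many linear forms $\ip{\alpha}{h}$ with integer coefficients.
The forms do not depend on the number of voters.
An outcome may be a candidate or a set of candidates.

\subsection{Communication Complexity}

A deterministic protocol is a binary tree.
At each internal node, a designated voter sends one bit that depends on her ranking, and each leaf carries an outcome.
As in~\cite{CS05,PDL26}, the messages of the central authority are free.
A randomized protocol is a probability distribution over deterministic ones.

Fix $\eps\in(0,1/2)$.
Let $R_\eps(f,n)$ be the least $R$ for which some randomized protocol, on every profile of $n$ voters, errs with probability at most $\eps$ and uses at most $R$ bits in expectation.
The \emph{rate} of $f$ is
\[
\rho_\eps(f)=\limsup_{n\to\infty}\frac{R_\eps(f,n)}{n}.
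\]
The limit superior matches the convention of~\cite{CS05,PDL26} that lower bounds are proved for infinitely many $n$.
The \emph{deterministic rate} $\rho_{\det}(f)$ is defined likewise, from the worst-case cost of correct deterministic protocols.
Clearly $\rho_\eps(f)\le\rho_{\det}(f)\le\lceil\log m!\rceil$.

\subsection{The Revelation Game}

Let $\mu$ be a rational probability distribution on $X$, with support $X_\mu$.
A \emph{perturbation} is a vector $z\in\mathbb{Z}^X$ with $z(X)=0$ and $z_x\ge0$ for $x\notin X_\mu$.
For all large $n$ such that $n\mu$ is integral, the outcome $f(n\mu+z)$ is the same.
We denote it by $f_\mu(z)$.

The player must find $f_\mu(z)$ for a hidden perturbation $z$.
She knows $\mu$ and the coordinates of $z$ outside $X_\mu$.
She maintains a partition of $X_\mu$, which initially has a single class.
In a \emph{move}, she splits a class $S$ into two nonempty parts $S'$ and $S''$, pays $\mu(S)$, and learns $z(S')$ and $z(S'')$.
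Her moves may be adaptive and randomized.
There are fewer than $N$ of them, so the total cost is less than $N$.

For a finite set $Z$ of perturbations, let $\val_\eps(f,\mu,Z)$ be the least $C$ for which some strategy, on every $z\in Z$, errs with probability at most $\eps$ and has expected cost at most $C$.
The \emph{value} of the game is
\[
\val_\eps(f)=\sup_{\mu,Z}\ \val_\eps(f,\mu,Z).
\]

For example, take IRV with $m=3$ and $\mu$ uniform.
The player splits off the rankings headed by $0$, at cost $1$.
She separates those headed by $1$ from those headed by $2$, at cost $2/3$.
She now knows who is eliminated, and splits the corresponding class at cost $1/3$.
This determines the winner at total cost $2$.

An error probability of $\eps+o(1)$ can always be reduced to $\eps$ by revealing everything with probability $o(1)$.
This adds $o(1)$ to the cost of a strategy and $o(n)$ to that of a protocol.

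\section{Communication Complexity of Hyperplane Rules}\label{sec:main}

Section~\ref{sec:upper} turns strategies into protocols.
Sections~\ref{sec:switch} to~\ref{sec:imitate} establish the converse.

\subsection{The Poll-and-Reveal Protocol}\label{sec:upper}

Fix $\delta>0$.
For rational $\mu$, let $O_\mu$ be the set of distributions $\nu$ such that $\|\nu-\mu\|_1<\delta$ and every form defining $f$ that is nonzero at $\mu$ has the same sign at $\nu$.
These sets are open in the simplex.
They cover it, because rational points are dense among the distributions with any given sign pattern.
By compactness, there are a finite subcover and an $\eta>0$ such that every ball of radius $\eta$ in the simplex lies in one member of the subcover.

Let $q$ be a common denominator of $\mu$.
To a histogram $h$ of $n$ voters, associate the perturbation $z=q(h-n\mu)$, and let $Z_{\mu,n}$ be the finite set of all these perturbations.
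If $h/n\in O_\mu$, then $f(h)=f_\mu(z)$.
Indeed, a form that is nonzero at $\mu$ has the same sign at $h$ and at $\mu$, and a form that vanishes at $\mu$ has the same sign at $h$ and at $z$.

\begin{algorithm}[ht]
\caption{Poll-and-Reveal}\label{algo:poll}
\begin{algorithmic}
\STATE \textbf{elicit} the rankings of $\lceil\sqrt n\rceil$ voters drawn independently and uniformly
\STATE choose $O_\mu$ in the subcover containing the $\eta$-ball around their empirical distribution
\IF{$X_\mu\ne X$}
\STATE \textbf{elicit} from every voter whether her ranking lies in $X_\mu$
\STATE \textbf{elicit} the full ranking of those who answer no
\ENDIF
\FOR{each move $S\to(S',S'')$ of an optimal strategy for $(f,\mu,Z_{\mu,n})$}
\STATE \textbf{elicit} from every voter in class $S$ whether her ranking lies in $S'$
\STATE compute $z(S')$ and $z(S'')$ from the totals
\ENDFOR
\RETURN the answer of the strategy
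\end{algorithmic}
\end{algorithm}

In Protocol~\ref{algo:poll}, we have $h/n\in O_\mu$ with probability $1-o(1)$, uniformly over profiles.
In that case, at most $\delta n$ voters lie outside $X_\mu$, and a move on $S$ uses $h(S)\le n(\mu(S)+\delta)$ bits.
In all cases, the protocol uses $O(n)$ bits.
Its error is therefore at most $\eps+o(1)$, and its expected cost is at most $n(\val_\eps(f)+1+2N\delta)+o(n)$.
Letting $\delta\to0$ gives
\begin{equation}\label{eq:upper}
\rho_\eps(f)\le\val_\eps(f)+1.
\end{equation}
The extra bit is spent only when $\mu$ does not have full support.

\subsection{Histograms That a Protocol Cannot Distinguish}\label{sec:switch}

The converse rests on the following intuition.
As long as many voters might each hold either ranking $x$ or ranking $y$, a protocol cannot detect that a few votes have moved from $y$ to $x$.
To learn an exact total, it must therefore separate the relevant rankings for almost every voter.
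The player can then afford the same separation.

\paragraph{Setting.}
Fix $\mu$ and a finite set $Z$.
Since the player is told $z$ outside $X_\mu$, we may assume that all members of $Z$ agree there.
Consider a protocol for $n'$ voters, where $n'$ is large and $n'\mu$ is integral.
Assign the $O(1)$ rankings outside $X_\mu$ to fixed voters, and let $n=n'-O(1)$ be the number of other voters.

Until the end of Section~\ref{sec:imitate}, we consider only these $n$ voters and write $X$ for $X_\mu$.
For a suitable constant $C_0$, the restriction of each $n'\mu+z$, $z\in Z$, belongs to the set $\mH$ of histograms $h$ of $n$ voters with $\|h-n\mu\|_\infty\le C_0$.
Learning $z(S)$ is equivalent to learning $h(S)$.

The player begins by drawing the coins of the protocol, so we treat it as deterministic.
All $O(\cdot)$ and $o(\cdot)$ estimates below depend only on $m$, $\mu$ and $Z$, and not on the protocol.
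The profiles reaching a node $u$ form a product $\prod_v S_v(u)$, and we call $S_v(u)\subseteq X$ the \emph{set} of voter $v$ at $u$.
After deleting questions whose answers are already known, each question splits the set of one voter into two nonempty parts.
The depth is then at most $nN$.

Let $P_h$ be the uniform distribution on profiles with histogram $h$, and let $P_h(u)$ be the probability of reaching $u$.
This is the product distribution $\mu^n$ conditioned on the histogram being $h$.
If $h=n\mu+O(1)$, Stirling's formula shows that this condition has probability $n^{-O(1)}$.
Hence, for every event $E$,
\begin{equation}\label{eq:transfer}
P_h(E)\le n^{O(1)}\mu^n(E).
\end{equation}

\paragraph{Moving one vote.}
Put $K=\lceil n^{3/4}\rceil$.
An \emph{antichain} is a set of nodes none of which descends from another.

\begin{lemma}\label{lem:switch}
Let $h=n\mu+O(1)$ and $h'=h+\mathbf{e}_x-\mathbf{e}_y$, with $x\ne y$.
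Let $U$ be an antichain such that, at every $u\in U$, at least $K-1$ voters have both $x$ and $y$ in their set.
Then $\sum_{u\in U}|P_h(u)-P_{h'}(u)|=o(1)$.
\end{lemma}

\begin{proof}
Let $V_u$ consist of the voters whose set at $u$ contains $x$ and $y$.
Put $s_u=\sum_{v\in V_u}1/\mu(S_v(u))\ge K-1$.
Under $\mu^n$ conditioned on reaching $u$, the voters are independent.
The expected numbers of members of $V_u$ with rankings $x$ and $y$ are $\mu_xs_u$ and $\mu_ys_u$.

Call a profile reaching $u$ \emph{typical} if both numbers are within $n^{2/3}$ of these expectations.
By Hoeffding's inequality, the profiles that reach $U$ and are not typical have $\mu^n$-probability at most $4\exp(-2n^{1/3})$.
By~\eqref{eq:transfer}, their $P_h$-probability is $o(1)$.

Take a typical profile with histogram $h$ that reaches $u$, and change the ranking of one member of $V_u$ from $y$ to $x$.
The new profile has histogram $h'$ and still reaches $u$.
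There are at least $\mu_ys_u-n^{2/3}$ ways to make the change, and each new profile is obtained at most $\mu_xs_u+n^{2/3}+1$ times.
The ratio of these two numbers is $(1-o(1))\mu_y/\mu_x$.
The total number of profiles with histogram $h'$ is $h_y/(h_x+1)=(1+o(1))\mu_y/\mu_x$ times the number with histogram $h$.
Consequently,
\[
P_{h'}(u)\ge(1-o(1))\,P_h(\text{the profile reaches $u$ and is typical}).
\]
Summing over $U$ gives $\sum_{u\in U}\max\{0,P_h(u)-P_{h'}(u)\}=o(1)$.
Exchanging $(h,x)$ with $(h',y)$ gives the other half.
\end{proof}

\subsection{Sampling a Transcript from Totals}\label{sec:sample}

We use the following elementary fact twice.
For a distribution $P$ on the leaves of a finite rooted tree, $P(u)$ denotes the probability of the leaves below $u$.

\begin{lemma}\label{lem:walk}
Let $P$ be such a distribution, and let $P^u$ be another one for each internal node $u$.
Consider a walk from the root that moves from $u$ to its child $u'$ with probability $P^u(u')/P^u(u)$, and arbitrarily if $P^u(u)=0$.
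The total variation distance between its final leaf and $P$ is at most
\[
\sum_u\ \sum_{u'\text{ child of }u}|P(u')-P^u(u')|.
\]
\end{lemma}

\begin{proof}
Couple the walk with a path drawn from $P$, optimally at each step.
Let $w(u')$ be the transition probabilities of the walk at $u$.
The two paths first separate at $u$ with probability at most $\frac12\sum_{u'}|P(u')-P(u)w(u')|$.
Since $P^u(u')=P^u(u)w(u')$, this is at most
\[
\tfrac12\sum_{u'}|P(u')-P^u(u')|+\tfrac12|P(u)-P^u(u)|\le\sum_{u'}|P(u')-P^u(u')|.\qedhere
\]
\end{proof}

\paragraph{Checkpoints.}
At a node $u$ of the protocol, join two rankings if at least $K$ voters have both in their set.
This defines a graph $G_u$ on $X$.
Let $\mP_u$ be its partition into connected components.
The graph is complete at the root and can only lose edges along a path, so the partitions become finer.

A \emph{checkpoint} is the root, a leaf, or a node whose partition differs from that of its parent.
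The checkpoints form a tree of depth at most $N$, in which the children of a checkpoint are the first checkpoints below it.

\paragraph{The walk.}
For $h\in\mH$ and a partition $\mP$, let $h^{\mP}$ be the lexicographically first member of $\mH$ that has the same totals as $h$ on the classes of $\mP$.
Consider the walk of Lemma~\ref{lem:walk} on the tree of checkpoints, with $P=P_h$ and $P^u=P_{h^{\mP_u}}$.
\emph{Its step from $u$ can be sampled knowing only the totals of $h$ on $\mP_u$.}

We claim that its final leaf is within total variation $o(1)$ of the leaf reached under $P_h$.
Group the terms $(u,u')$ in Lemma~\ref{lem:walk} according to the graph $G$ at the parent of $u'$ in the protocol tree.
There are $O(1)$ groups.
Within a group, $\mP_u$ is the partition $\mP$ of $G$ into components.
The nodes $u'$ of the group form an antichain, since each is a leaf or has a partition strictly finer than $\mP$.
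Moreover, each edge of $G$ is still contained in the sets of at least $K-1$ voters at $u'$.

As $h$ and $h^{\mP}$ have the same total on every component of $G$, their difference is a sum of $O(1)$ vectors $\mathbf{e}_x-\mathbf{e}_y$ along edges of $G$.
Lemma~\ref{lem:switch} and the triangle inequality show that the group contributes $o(1)$.
This proves the claim.

\subsection{Paying for the Totals}\label{sec:imitate}

The player must now obtain the totals that the walk needs, at a cost equal to the number of bits per voter.
She does so by imitating the way in which an average voter is questioned.

\paragraph{Regular paths.}
Call a path of the protocol \emph{regular} if the following holds for every initial segment and all disjoint nonempty $S,T\subseteq X$.
If $a$ questions in the segment split a set $S\cup T$ into $S$ and $T$, then the number of answers $S$ is within $n^{2/3}$ of $a\,\mu(S)/\mu(S\cup T)$.

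Under $\mu^n$, each such answer is $S$ with probability $\mu(S)/\mu(S\cup T)$, conditionally on the past.
A given split occurs at most $n$ times on a path.
By Hoeffding's inequality and a union bound, the path is irregular with probability $\exp(-\Omega(n^{1/3}))$.
By~\eqref{eq:transfer} and Section~\ref{sec:sample}, the walk follows a regular path with probability $1-o(1)$.

\paragraph{The strategy.}
Let $u_0,u_1,\ldots$ be the checkpoints visited by the walk.
\emph{Stage $i$} is the segment of the protocol from $u_{i-1}$ to $u_i$.
We count:
\begin{itemize}
\item $n_i(S)$, the voters whose set is $S$ at $u_i$;
\item $b_i(S)$, the voters whose set is $S$ at some node of stage $i$, endpoints included;
\item $a_i(S,T)$, the voters whose set $S\cup T$ is split into $S$ and $T$ during stage $i$.
\end{itemize}

Having sampled $u_i$, the player knows all these numbers.
She examines the subsets of $X$ in order of decreasing size.
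If the subset $S$ under examination is a class of her current partition, she makes the unordered split $\{S',S''\}$ of $S$ with probability $a_i(S',S'')/b_i(S)$, where $0/0=0$.
With the remaining probability, she leaves $S$ intact.

If her partition refines $\mP_{u_i}$ at the end of the stage, she knows the totals needed to sample $u_{i+1}$.
Otherwise she \emph{fails} and stops with an arbitrary answer.
If she completes the walk, she announces the outcome at its leaf.

\paragraph{Analysis.}
Consider the ideal process in which the entire walk is drawn first, and the splits are then made with independent coins, without stopping on failure.
It agrees with the strategy up to the first failure.
Condition on a regular path.
Let $p_i(S)$ be the probability that $S$ is a class when it is examined in stage $i$, and $q_i(S)$ the probability that it is a class at the end of that stage.
We claim that
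\begin{equation}\label{eq:flow}
n\mu(S)p_i(S)=b_i(S)+O(n^{2/3}),\qquad
n\mu(S)q_i(S)=n_i(S)+O(n^{2/3}).
\end{equation}

The second relation is exact for $i=0$.
We proceed by induction on $i$ and, within a stage, by decreasing size of $S$.
With sums over nonempty sets $T$ disjoint from $S$, the definition of the strategy and regularity give
\begin{align*}
p_i(S)&=q_{i-1}(S)+\sum_T p_i(S\cup T)\,\frac{a_i(S,T)}{b_i(S\cup T)},\\
b_i(S)&=n_{i-1}(S)+\sum_T\frac{\mu(S)}{\mu(S\cup T)}\,a_i(S,T)+O(n^{2/3}).
\end{align*}
Multiply the first line by $n\mu(S)$ and apply the induction hypothesis.
Since each ratio $a_i/b_i$ is at most $1$, we obtain the first relation in~\eqref{eq:flow}.
The second follows from
\[
q_i(S)=p_i(S)\Big(1-\sum_{\{S',S''\}}\frac{a_i(S',S'')}{b_i(S)}\Big),\qquad
n_i(S)=b_i(S)-\sum_{\{S',S''\}}a_i(S',S''),
\]
where the sums range over the splits of $S$.
The induction has $O(1)$ steps, so the errors remain $O(n^{2/3})$.

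If $S$ is not contained in a class of $\mP_{u_i}$, then $n_i(S)<K$ by the definition of $G_{u_i}$.
Hence $q_i(S)=O(n^{-1/4})$ by~\eqref{eq:flow}, and the player fails with probability $o(1)$.
Again by~\eqref{eq:flow}, the expected cost of stage $i$ is
\[
\sum_S\sum_{\{S',S''\}}\mu(S)p_i(S)\frac{a_i(S',S'')}{b_i(S)}
=\frac1n\sum_S\sum_{\{S',S''\}}a_i(S',S'')+O(n^{-1/3}).
\]
The last double sum is exactly the number of bits sent in stage $i$.

We now remove the conditioning.
The cost of the player and the number of bits per voter are both at most $N$, so events of probability $o(1)$ change their expectations by $o(1)$.
Starting from an optimal protocol and averaging over its coins, we obtain a strategy with error at most $\eps+o(1)$ and expected cost at most $R_\eps(f,n')/n'+o(1)$ on every $z\in Z$.
Thus $\val_\eps(f,\mu,Z)\le\rho_\eps(f)$.
Together with~\eqref{eq:upper}, this proves our main result.

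\begin{theorem}\label{thm:main}
For every number $m$ of candidates, every hyperplane rule $f$ and every $\eps\in(0,1/2)$,
\[
\val_\eps(f)\le\rho_\eps(f)\le\val_\eps(f)+1.
\]
In particular, $\rho_{\det}(f)\ge\val_\eps(f)$.
\end{theorem}

\section{Applications}\label{sec:applications}

We first reduce lower bounds for the game to lower bounds for ordinary decision trees.
We then treat IRV, Coombs' rule, and rules based on majority comparisons.

\subsection{From the Game to Decision Trees}\label{sec:signs}

\paragraph{Cost of a dimension.}
Fix $\mu$, and let $V$ be the space of real vectors on $X_\mu$ with sum zero.
Fix \emph{statistics} $\varphi_1,\ldots,\varphi_D:X_\mu\to\mathbb{Z}$ such that $1,\varphi_1,\ldots,\varphi_D$ are linearly independent.
For a partition $\mQ$ of $X_\mu$, let $W(\mQ)$ be the space of linear combinations of the $\varphi_j$ that are constant on every class.

Let $\ell(\mQ)$ be the least expected length, under $\mu$, of a binary prefix code for the classes of $\mQ$.
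It is at least their entropy, and it does not decrease under refinement.
A play ending with $\mQ$ costs at least $\ell(\mQ)$, because its splits define such a code, whose expected length is the cost of the play.
Put
\[
\kappa(k)=\min\{\ell(\mQ):\dim W(\mQ)\ge k\}.
\]

\paragraph{Embedded functions.}
Let $g$ be a partial function on $\{\pm1\}^d$, where $d\le D$.
We say that $g$ is \emph{embedded} in $f$ if there are an integer vector $z^0\in V$ and a map $\gamma$ on outcomes with the following property.
Let $\sigma$ be in the domain of $g$, and let $z\in V$ be any integer vector such that $\ip{\varphi_j}{z}$ has sign $\sigma_j$ for $j\le d$ and is zero for $j>d$.
Then $\gamma(f_\mu(\tau z^0+z))=g(\sigma)$ for all large integers $\tau$.

\begin{lemma}\label{lem:signs}
Suppose that $g$ is embedded in $f$, and let $\eta>0$.
There is a randomized decision tree for $g$ with error at most $\eps+\eta$ whose number $k$ of queries satisfies $\mathbb{E}\,\kappa(k)\le\val_\eps(f)+\eta$ on every input in the domain.
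\end{lemma}

\begin{proof}
We place the signs at widely separated scales, so that each is masked by the larger ones.
For $j\le d$, choose an integer vector $\beta_j\in V$ with $\ip{\varphi_j}{\beta_j}>0$ and $\ip{\varphi_i}{\beta_j}=0$ for all other $i\le D$.
Let $\beta_{d+1},\ldots,\beta_J$ be integer vectors forming a basis of the subspace $V_0\subseteq V$ orthogonal to all the statistics.

Write $z[\mQ]=(z(S))_{S\in\mQ}$.
Say that $\mQ$ \emph{exposes} $j\le d$ if $\beta_j[\mQ]$ is not in the span of the $\beta_i[\mQ]$ with $i>j$.
Exposure is preserved under refinement.

If $j$ is exposed, some function $\psi_j$, constant on the classes of $\mQ$, is orthogonal to all $\beta_i$ with $i>j$ but not to $\beta_j$.
It is orthogonal to $V_0$, so it lies in the span of $1,\varphi_1,\ldots,\varphi_D$.
After subtracting a constant, it lies in $W(\mQ)$.
These functions are independent, as their products with the $\beta_i$ form a triangular system.
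Hence $\mQ$ exposes at most $\dim W(\mQ)$ indices.

For every $\mQ$ and every unexposed $j\le d$, fix a rational relation $\beta_j[\mQ]=\sum_{i>j}\lambda_i\beta_i[\mQ]$.
Let $q$ be a common denominator of all these coefficients.
For a large integer $L$, draw independent $U_j$ uniformly from $\{1,\ldots,L^j\}$.
Given $\sigma\in\{\pm1\}^d$, put $\sigma_j=1$ for $j>d$, and let $P_\sigma$ be the law of
\[
z=\tau z^0+\sum_{j=1}^J\sigma_j\,q^{J-j}\,U_j\,\beta_j .
\]
The sum takes finitely many values, so one large $\tau$ satisfies the embedding property for all of them.
Let $Z$ be the union of the supports of all the $P_\sigma$.

Suppose that $\mQ$ does not expose $j$, and condition on $U_1,\ldots,U_j$.
Reversing $\sigma_j$ has the same effect on $z[\mQ]$ as shifting each $U_i$, $i>j$, by the integer $\pm2q^{i-j}\lambda_iU_j=O(L^j)$.
Such shifts change the law by $O(1/L)$ in total variation.
Thus, up to $O(1/L)$, the law of $z[\mQ]$ depends only on the exposed signs.

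Take an optimal strategy for $Z$, draw its coins, and consider its tree of histories.
At a history $u$, let $\mQ$ be the partition that the next move will produce.
Our decision tree queries the signs exposed by $\mQ$ that it has not yet read.
It completes the known signs with $+1$ to a vector $\sigma'$, and moves to the next history according to $P_{\sigma'}$ conditioned on $u$.

A history ending with partition $\mQ$ is reached exactly when $z[\mQ]$ takes one particular value, because this value determines all earlier answers.
Distinct histories ending with $\mQ$ correspond to distinct values.
Grouping the terms of Lemma~\ref{lem:walk} by $\mQ$ therefore shows that the simulated play is within total variation $O(1/L)$ of the true play under $P_\sigma$.

The decision tree applies $\gamma$ to the announced outcome.
If the simulated play ends with $\mQ$, then $k\le\dim W(\mQ)$, so $\kappa(k)$ is at most the cost of that play.
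Costs are bounded by $N$, and a large $L$ gives both assertions.
\end{proof}

We will repeatedly use a standard observation.
If reversing one coordinate of $\sigma$ changes $g$, then a tree with error $\eps'$ queries that coordinate on input $\sigma$ with probability at least $1-2\eps'$.

\subsection{IRV with Three or Four Candidates}

IRV repeatedly removes the active candidate with the fewest first places.
Ties are broken by a fixed order.

\paragraph{Upper bound.}
For $m=3$, ask every voter whether she ranks $0$ first.
If $s$ voters do, the other $n-s$ identify their top candidate with one more bit.
The eliminated candidate has at most $s$ supporters, who send one further bit each.
The total is at most $2n$.

For $m=4$, every voter names her top candidate with two bits.
Let $t$ be the score of the eliminated candidate, and let $y$ be a remaining candidate of lowest score $s$.
Ask the $t$ displaced voters whether their next choice is $y$.
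If $r$ of them say yes, the others send one more bit, so this step costs $2t-r$.
The next eliminated candidate has at most $s+r$ supporters, who send one bit each, and the winner is then known.
Since $t\le n/4$ and $t+3s\le n$, the total is at most
\[
2n+2t+s=2n+\tfrac53t+\tfrac13(t+3s)\le\tfrac{11}{4}n.
\]

\paragraph{Lower bound.}
Let $\mu$ be uniform.
We use the fact, due to Saari~\cite{Saa89}, that plurality scores in different sets of candidates can be adjusted independently.
Precisely, for distinct $a,b\in A$, some perturbation moves one point from $b$ to $a$ when the active set is $A$, and changes no score for any other active set.

To see this, take a ranking $x$ that lists the candidates outside $A$, then $a$, then $b$, then the rest.
Let $x'$ be obtained by swapping $a$ and $b$.
The vector $\mathbf{e}_x-\mathbf{e}_{x'}$ moves one point from $b$ to $a$ in exactly the active sets $B$ with $\{a,b\}\subseteq B\subseteq A$.
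By induction on $|A|$, its effect on the proper subsets can be cancelled.

Let $A_j=\{0,\ldots,j\}$.
For $i<j$, let $\varphi_{j,i}(x)$ be $1$ if the top of $x$ in $A_j$ is $i$, $-1$ if it is $j$, and $0$ otherwise.
By the fact above, these $D=\binom m2$ statistics and the constant function are independent.
The same fact provides $z^0$ that changes no score in any $A_j$, but makes $0$ strictly last in each set $A_j\setminus\{i\}$ with $1\le i<j$.

Take $d=D$.
If all signs are positive, the candidates $m-1,\ldots,1$ are eliminated in turn and $0$ wins.
If only the sign of $\varphi_{j,i}$ is negative, then $i$ is eliminated from $A_j$.
Either $i=0$, or $0$ is eliminated next.
We have thus embedded the function that distinguishes the all-positive input from the inputs with one negative sign.

On the all-positive input, the tree of Lemma~\ref{lem:signs} reads all $D$ signs with probability at least $1-2D(\eps+\eta)$.
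Letting $\eps,\eta\to0$ and using Theorem~\ref{thm:main}, we obtain $\rho_{\det}(\mathrm{IRV})\ge\kappa(D)$.

If $\dim W(\mQ)=D$, the class of a ranking determines its top candidate in every $A_j$.
This information is the \emph{signature} of~\cite{PDL26}.
For $m=3$ and $m=4$, the signatures have probabilities
\[
\tfrac16(2,2,1,1)\qquad\text{and}\qquad\tfrac1{24}(6,6,3,3,2,2,1,1).
\]
The optimal code length is the sum of the weights created by Huffman's algorithm.
These sums are $(2+4+6)/6=2$ and $(2+4+5+7+11+13+24)/24=11/4$, matching the upper bounds.

\begin{theorem}\label{thm:irv}
The deterministic rate of IRV is exactly $2$ for $m=3$ and exactly $11/4$ for $m=4$.
\end{theorem}

For comparison, the fooling set of~\cite{PDL26} gives the entropy of the signature, which is about $1.918$ and $2.730$ bits per voter respectively.

\subsection{Coombs' Rule}

Coombs' rule repeatedly removes the active candidate with the most last places.
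We consider the version that continues until one candidate remains, with ties broken by a fixed order.

\paragraph{Upper bound.}
We give a strategy for an arbitrary $\mu$.
Some classes will be declared \emph{settled on} an active candidate, who is then last in all their rankings.
They become unsettled when that candidate is removed.

In a given round, let $p$ be the largest $\mu$-mass of last places, and let $T$ be the set of candidates who attain it.
Only a member of $T$ can be eliminated, and $|T|\le1/p$.
From each unsettled class, the player separates the rankings whose last active candidate lies in $T$, at total cost at most $1$.
She identifies that candidate with at most $\lceil\log|T|\rceil$ further splits per ranking, and declares the resulting classes settled.
She now knows the exact totals of the members of $T$, and hence who is eliminated.

Suppose that the mass settled on $c\in T$ rises from $p'$ to $p$ in this round.
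The identification of these rankings costs at most
\[
(p-p')\big(1+\log(1/p)\big)\le\int_{p'}^{p}\big(1+\log(1/t)\big)\,dt.
\]
For fixed $c$, the intervals $(p',p)$ of different rounds are disjoint, so these costs sum to at most $1+\log e$.
The strategy therefore costs at most $m(2+\log e)$ and never errs.

\paragraph{Lower bound.}
Let $m=2d+1$, with candidates $w,a_1,b_1,\ldots,a_d,b_d$.
For even $m$, add a candidate whom everyone ranks last.
Give mass $2/5$ to one ranking $x_*$ that places $w$ last.
For $t\in\{0,1\}^d$, let $x_t$ place $w$ first, followed by the pairs $\{a_d,b_d\},\ldots,\{a_1,b_1\}$, with $a_i$ below $b_i$ exactly when $t_i=1$.
Distribute the remaining mass $3/5$ over the $x_t$ so that the $t_i$ are independent and equal to $1$ with probability $2/3$.

Put $\varphi_i(x_t)=t_i$ and $\varphi_i(x_*)=-1$, and take $z^0=0$.
Once the first $i-1$ pairs have been removed, the last-place masses of $w$, $a_i$ and $b_i$ are $2/5$, $2/5$ and $1/5$.
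If $\ip{\varphi_i}{z}<0$, then $w$ is eliminated.
If $\ip{\varphi_i}{z}>0$, then $a_i$ is eliminated, followed by $b_i$.
So $w$ wins exactly when all $d$ signs are positive.
On that input, a tree with error $2/5$ makes at least $d/5$ queries in expectation.

A basis of a $k$-dimensional space of combinations of the $\varphi_i$ has $k$ independent columns of coefficients.
Its values at $x_t$ determine the corresponding $k$ bits of $t$ once the other bits are given.
Each bit has entropy greater than $0.9$, so $\kappa(k)\ge\frac35\cdot0.9\,k\ge k/2$.
Lemma~\ref{lem:signs} gives $\val_{1/3}\ge d/10$.
The two directions of Theorem~\ref{thm:main} now yield the following.

\begin{theorem}\label{thm:coombs}
Coombs' rule without early stopping has rate $\rho_{1/3}=\Theta(m)$.
\end{theorem}

\subsection{Rules Based on Majority Comparisons}

Let $\mu$ be uniform.
For each pair of candidates, taken in one orientation, let $\varphi_{ab}(x)$ be $1$ if $x$ ranks $a$ above $b$, and $-1$ otherwise.
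The majority margin of $a$ over $b$ in $n\mu+z$ is $\ip{\varphi_{ab}}{z}$.
Swapping two adjacent candidates in one ranking changes their margin by $2$ and no other margin.
Hence, as in McGarvey's theorem~\cite{McG53}, all systems of even margins are realized by perturbations.
In particular, the statistics and the constant function are independent.

\paragraph{Cost of a dimension.}
We show that
\begin{equation}\label{eq:kappa}
\kappa(k)\ge\frac{k\log m}{2m}-m.
\end{equation}
Let $Y(x)$ be the vector of values of $k$ independent combinations of the $\varphi_{ab}$.
It suffices to bound $H(Y(x))$ for a uniform ranking $x$.
Choose a set $G$ of $k$ pairs whose columns of coefficients are independent.

Let $t=\lfloor m/2\rfloor$.
Let $M$ be the set of $t$ ordered pairs of candidates in positions $(1,2),(3,4),\ldots$ of $x$, and obtain $x'$ by swapping all these pairs.
Then $x'$ is also uniform, and $Y(x)-Y(x')$ is twice the signed sum of the columns of the pairs in $M$.
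Let $M'$ consist of the members of $M$ whose underlying pair is not in $G$.
By the choice of $G$, the triple $(Y(x),Y(x'),M')$ determines $M$.
Therefore
\[
H(M)\le2H(Y(x))+H(M').
\]

On the left, $H(M)=\log(m!/t!)\ge t\log m-t$.
On the right, $M'$ is described by the set of its first components and the partner of each, so $H(M')\le m+\mathbb{E}|M'|\log m$.
Finally, $\mathbb{E}|M'|=t-tk/\binom m2\le t-k/m$.
Thus $2H(Y(x))\ge(k/m)\log m-t-m$, which implies~\eqref{eq:kappa}.

The bound~\eqref{eq:kappa} is linear in $k$, so it passes to expectations.
Let $q(g)$ be the least worst-case expected number of queries of a decision tree for $g$ with error $2/5$.
If $g$ is embedded in $f$ through these statistics, Lemma~\ref{lem:signs} and Theorem~\ref{thm:main} give
\begin{equation}\label{eq:lift}
\rho_{1/3}(f)\ge\frac{q(g)\log m}{2m}-m.
\end{equation}

\paragraph{Tournament solutions.}
A tournament solution $g$ is a function of the signs of the margins, when none is zero.
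It is embedded, with $z^0=0$, in any hyperplane rule that agrees with it on such profiles.

For example, the Smith set is the smallest nonempty set of candidates who all beat everyone outside it.
For $m\ge6$, divide the candidates into two strongly connected halves $A$ and $B$, with $A$ beating $B$.
The Smith set is $A$, and reversing any one arc between $A$ and $B$ makes it $A\cup B$.
Hence $q(g)\ge|A||B|/5=\Omega(m^2)$.

\paragraph{Split Cycle and its refinements.}
Split Cycle deletes the arcs of smallest margin from every simple majority cycle, and selects the candidates with no remaining incoming arc.
The winners of Schulze's rule and of ranked pairs are always Split Cycle winners~\cite{HP23}.

Take a candidate $c$, and divide the others into sets $A$ and $B$ of nearly equal size.
Choose $z^0$ so that $c$ beats every member of $B$ by $4$, every member of $B$ beats every member of $A$ by $2$, and every member of $A$ beats $c$ by $2$.
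All other margins are zero.
The variable signs $\sigma_{ab}$ are those of the $\varphi_{ab}$ with $a\in A$ and $b\in B$, and the other statistics are held at zero.

For large $\tau$, the simple majority cycles are the triangles $c\to b\to a\to c$.
The weakest arc of this triangle is $a\to c$ if $\sigma_{ab}=-1$, and $b\to a$ otherwise.
If every row $(\sigma_{ab})_{b\in B}$ has a negative entry, then $c$ is the only winner.
If exactly one row $a$ has none, then $a$ is the only winner.
Let $g$ distinguish these two cases.

Give each row a single negative entry, independently and uniformly.
Making the negative entry of row $a$ positive changes $g$, so a tree with error $2/5$ finds that entry with probability at least $1/5$.
Until it does, its queries are those it would make if the row were all positive.
It therefore finds the entry within its first $\lfloor|B|/10\rfloor$ queries to that row with probability at most $1/10$.
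The expected number of queries to each row is thus at least $|B|/100$, and $q(g)\ge|A||B|/100=\Omega(m^2)$.

In both examples, \eqref{eq:lift} matches the cost of collecting full rankings up to a constant factor.

\begin{theorem}\label{thm:majority}
Every hyperplane rule $f$ that agrees with a tournament solution $g$ on profiles without pairwise ties satisfies~\eqref{eq:lift}.
The rates $\rho_{1/3}$ and $\rho_{\det}$ are $\Theta(m\log m)$ for the Smith set, and for every hyperplane rule that selects a nonempty set of Split Cycle winners.
This includes Split Cycle, Schulze and ranked pairs.
\end{theorem}

\section{Discussion}\label{sec:discussion}

For hyperplane rules in large electorates, designing a randomized protocol amounts, up to one bit per voter, to choosing how to split classes of rankings.
After the initial poll, the authority can address each question publicly to a class of voters, and it needs only the totals of the answers.
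Progressive revelation is in this sense a general method, and its success for IRV is one instance.

The result has three limitations.
First, it is asymptotic in $n$ for fixed $m$, and our proofs need electorates that are extremely large compared with $m$.
Second, the poll is randomized, so for deterministic protocols Theorem~\ref{thm:main} provides only a lower bound.
Third, we give no general algorithm for evaluating the game.
For IRV with five or more candidates, it remains to decide whether the player can attain the Huffman length of the signature without knowing the elimination order in advance.

\end{document}
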